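# Sampling Plans: An Approximation Dichotomy for Constraints Closed under Unfolding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic knowledge bases answer a query $Q$ by computing $\mathbf P(Q\mid\Gamma)$ on a tuple-independent database, where $\Gamma$ is a constraint. Combining sampling with lifted inference works well on some constraints. In this paper we determine how far the combination can go.

We consider all constraints that are *closed under unfolding*, over relations of any arity. They include the universal sentences with guarded negation, and the negations of all homomorphism-closed queries, recursive ones included. The constraint is fixed, and the input assigns arbitrary rational probabilities to the tuples of every relation. If $\Gamma$ has a *sampling plan*, a nesting of independent products and sampled unions, then $\mathbf P(\Gamma)$ has a fully polynomial randomized approximation scheme (FPRAS), and so does $\mathbf P(Q\mid\Gamma)$ for every existential query $Q$. Otherwise, approximating $\mathbf P(\Gamma)$ is at least as hard as approximately counting independent sets in bipartite graphs (#BIS). For universal sentences with guarded negation the criterion is decidable. The same proof extends the polynomial-time versus #P-hard dichotomy for homomorphism-closed queries from arity two to every arity.

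## 1. INTRODUCTION

A knowledge base built by automatic extraction stores uncertain facts together with rules that the facts should obey. A common semantics draws the facts independently and conditions on the rules. The answer to a query is then $\mathbf P(Q\wedge\Gamma)/\mathbf P(\Gamma)$. The denominator is often exponentially small, so an estimate of it is useful only if its *relative* error is small.

For existential sentences, Karp and Luby's algorithm [10] always gives such an estimate. Constraints are universal, and no comparable method exists for them. Gribkoff and Suciu's system SlimShot [7] samples part of the database and evaluates the rest with a safe plan. Its error bound depends on a quantity called the output-tilt, which can be exponential in the domain size. This leaves two questions. Which constraints admit a relative approximation in polynomial time? And when one exists, can it always be obtained from sampling and lifted inference?

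We answer both questions, relative to #BIS, for constraints closed under unfolding. This class contains denial constraints without inequalities, and rules in which each head atom is covered by a body atom. In particular it contains every constraint that the translation of [7] produces from soft quantifier-free formulas. It also contains recursive conditions, such as acyclicity or consistency with a set of existential rules.

The algorithm uses two operations. One multiplies the probabilities of independent groups of tuples, as a safe plan does. The other estimates a union by sampling. Our main result is that every constraint in the class that cannot be built from these operations is #BIS-hard. Hence, unless #BIS has an FPRAS, no other technique gives an FPRAS for any further constraint in the class. Our lower bounds let the input choose all tuple probabilities. They do not address the restricted problem in which a relation must be deterministic or must have a single common probability.

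Most earlier classifications concern exact evaluation. Dalvi and Suciu [4] prove a dichotomy for unions of conjunctive queries (UCQs). Gribkoff, Van den Broeck and Suciu [8] prove one for a class of two-variable sentences with negation. Amarilli and Ceylan [1] treat all homomorphism-closed queries in arity two, and leave higher arities open. On the approximate side, Khanna, Roy and Tannen [12] give tractable and intractable cases of queries with difference, and Calautti et al. [3] do so for counting repairs. We know of no published classification of the approximability of $\mathbf P(\Gamma)$, even for negated UCQs. Our algorithm is an assembly of standard parts, and its existence also follows from the FPRAS for decomposable circuits [13]. The main work is the matching lower bound. It builds on the dissociations and minimal tight patterns of [1], and on the link between determinants and independence used in [4, 11].

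The contributions are the following:

- We define sampling plans, show that they give an FPRAS for conditional queries, and state the dichotomy. Section 3.
- We prove that every constraint that is closed under unfolding and has no plan is #BIS-hard to approximate and #P-hard to evaluate exactly. Section 4.
- We derive the exact dichotomy for homomorphism-closed queries of every arity. Section 5.

## 2. BACKGROUND

Fix a finite relational vocabulary $\sigma$ and an infinite universe of elements. Nullary symbols are allowed, and constraints mention no constants. We assume that the arguments of a tuple are pairwise distinct. This loses nothing, since a symbol can be replaced by one symbol for each equality pattern of its arguments.

An *instance* is a finite set of tuples. We write $\mathrm{el}(t)$ and $\mathrm{el}(D)$ for the elements of a tuple and of an instance. A tuple $s$ *lies under* $t$ if $\mathrm{el}(s)\subseteq\mathrm{el}(t)$. The *induced* instance $D[A]$ consists of the tuples of $D$ whose elements all belong to $A$. Thus $D[\emptyset]$ is the nullary part of $D$.

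If $D[K]=D'[K]$, then $D\oplus_K D'$ is the union of $D$ and $D'$ after their elements outside $K$ have been renamed apart. We write $\oplus$ when $K=\emptyset$.

### 2.1 Probabilistic Databases

A *probabilistic database* is a finite set of tuples with rational probabilities, written in binary. A random world contains each listed tuple independently with its probability, and contains no other tuple. We identify a constraint $\Gamma$ with the class of instances that satisfy it, and write $\mathbf P(\Gamma)$ for the probability that the world is in $\Gamma$.

A tuple with *odds* $x>0$ has probability $x/(1+x)$. Up to an easily computed factor, the probability of a world is the product of the odds of the uncertain tuples that it contains.

A *query* $Q$ is an existential first-order sentence, with negated atoms allowed. Its variables range over the elements of the probabilistic database.

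### 2.2 Constraints Closed under Unfolding

A set $U$ is *guarded* in $D$ if it is empty or is contained in $\mathrm{el}(t)$ for some $t\in D$.

**Definition 2.1.** *A map $h:\mathrm{el}(D')\to\mathrm{el}(D)$* folds *$D'$ into $D$ if, for every set $U$ guarded in $D'$, it is injective on $U$ and satisfies $h(D'[U])=D[h(U)]$. We then write $D'\preceq D$. A constraint $\Gamma$ is* closed under unfolding, *or simply* closed, *if $D'\preceq D$ and $D\in\Gamma$ imply $D'\in\Gamma$.*

Foldings compose. We have $D[A]\preceq D$ and $D\oplus_K D\preceq D$. So a closed constraint is preserved by isomorphisms and by passing to induced instances.

A *guarded sentence* is a finite conjunction of rules
$$\forall\mathbf x\,(B_1\wedge\dots\wedge B_m\Rightarrow\psi).$$
Here the $B_i$ are relational atoms that together contain all the variables. The formula $\psi$ is a Boolean combination of atoms and equalities, each of which has all its variables in a single $B_i$. These are the universal sentences with guarded negation, in the sense of [2]. A *homomorphism-closed query* is a class of instances that contains $D$ whenever it contains an instance with a homomorphism to $D$.

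**Proposition 2.2.** *Guarded sentences and negations of homomorphism-closed queries are closed.*

*Proof.* A folding is a homomorphism, which proves the second claim. It also maps a match of a rule body to a match of that body, and preserves the truth value of every atom and equality of $\psi$. So it maps a violation to a violation. ∎

The translation in [7] turns a soft quantifier-free formula $\Delta(\mathbf x)$ into $\forall\mathbf x\,(R(\mathbf x)\Rightarrow\Delta(\mathbf x))$, which is guarded. A positive clause such as $\forall x\forall y\,(R(x)\vee S(x,y)\vee T(y))$ becomes guarded after complementing its relations over the domain, so our results apply to it too.

### 2.3 Approximation and #BIS

An FPRAS returns, with probability at least $3/4$, an estimate with relative error at most $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.

The problem #BIS asks for the number $i(G)$ of independent sets in a bipartite graph $G$. It is #P-hard [14]. It has no known FPRAS, and is a standard benchmark for hardness of approximate counting [5].

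**Definition 2.3.** *A constraint $\Gamma$ is* hard *if a deterministic polynomial-time algorithm, given a bipartite graph $G$ and an integer $k\ge2$ in unary, produces a probabilistic database and a rational $c>0$ such that*
$$|c\cdot\mathbf P(\Gamma)-i(G)|\le2^{-k}.$$

Since $i(G)$ is a positive integer, this has two consequences. Computing $\mathbf P(\Gamma)$ is #P-hard, and an FPRAS for $\mathbf P(\Gamma)$ gives one for #BIS.

## 3. SAMPLING PLANS

### 3.1 Plans

A *rooting* $\rho$ assigns a nonempty set of positions to every non-nullary symbol. The *root* $\rho(t)$ of a tuple is the set of its elements in those positions. Tuples with different roots are different random variables, so conditions on different roots are independent.

For $j\ge1$, let $\sigma_j$ have a symbol $R_\pi$ of arity $\mathrm{arity}(R)-j$ for each symbol $R$ with $j$ root positions and each ordering $\pi$ of these positions. For a sequence $\mathbf a=(a_1,\dots,a_j)$ of distinct elements, the $\sigma_j$-instance $D_{\mathbf a}$ records the tuples of $D$ with root $\{a_1,\dots,a_j\}$. The ordering $\pi$ says where the $a_i$ occur, and the other arguments are kept.

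**Definition 3.1.** *Plans are defined by induction on the maximum arity.*

- *A* product plan *consists of a nullary instance $\nu$, a rooting $\rho$, and a plan $\Pi_j$ over each nonempty $\sigma_j$. Each $\Pi_j$ must accept the empty instance, and its verdict on $D_{\mathbf a}$ must not depend on the order of $\mathbf a$. The product plan accepts $D$ if $D[\emptyset]=\nu$ and $\Pi_j$ accepts $D_{\mathbf a}$ for all $j$ and $\mathbf a$.*
- *A* sampling plan, *or* plan, *is a finite set of product plans. It accepts $D$ if one of them does.*

*A constraint* has a plan *if some plan accepts exactly its instances.*

The members of a plan may overlap, and they may use different rootings.

**Example 3.2.** The guarded rule $S(x,y)\wedge S(u,v)\Rightarrow R(x)\vee T(v)$ is equivalent to $\Gamma_1\vee\Gamma_2$, where
$$\Gamma_1=\forall x\forall y\,(S(x,y)\Rightarrow R(x)),\qquad \Gamma_2=\forall x\forall y\,(S(x,y)\Rightarrow T(y)).$$
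Each $\Gamma_i$ has a product plan, in which $S$ is rooted at position $i$. So the rule has a plan. Its exact probability is nevertheless #P-hard. By inclusion–exclusion it determines $\mathbf P(\Gamma_1\wedge\Gamma_2)$, and after complementing $R$ and $T$ this conjunction is the negation of the hard query $H_1$ of [4].

**Lemma 3.3.** *Over each vocabulary, only finitely many constraints have plans. Each is defined by a universal sentence with equality, and a list of these sentences can be computed.*

*Proof.* Use induction on the maximum arity. There are finitely many choices of $\nu$, of $\rho$, and of the constraints defined by the $\Pi_j$. Hence there are finitely many products and finitely many unions of products. Universal sentences are closed under conjunction, disjunction and universal quantification.

To compute the list we must test whether $\Pi_j$ is independent of the order of $\mathbf a$, which is an equivalence of universal sentences. Two prenex universal sentences with at most $v$ variables are equivalent if they agree on all instances with at most $v$ elements. So the test is effective. ∎

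### 3.2 The Dichotomy

**Theorem 3.4.** *Let $\Gamma$ be a fixed constraint that is closed under unfolding.*

1. *If $\Gamma$ has a plan, then $\mathbf P(\Gamma)$ has an FPRAS. So does $\mathbf P(Q\mid\Gamma)$, for every fixed query $Q$, on databases with $\mathbf P(\Gamma)>0$.*
2. *If $\Gamma$ has no plan, then $\Gamma$ is hard. Moreover, #BIS has an FPRAS if $\mathbf P(t\mid\Gamma)$ can be estimated within additive error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$, given a tuple $t$ and a database with $\mathbf P(\Gamma)>0$.*

*Whether a given guarded sentence has a plan is decidable.*

For decidability, compare the sentence with each entry of the list in Lemma 3.3. We prove part 1 next and part 2 in Section 4.

### 3.3 Evaluating a Plan

An *$\eta$-simulator* for an event $A$ is a number $Z\ge0$ together with a sampler whose output distribution $\mu$ satisfies
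$$e^{-\eta}\,\mathbf P(D)\mathbf 1_A(D)\le Z\mu(D)\le e^{\eta}\,\mathbf P(D)\mathbf 1_A(D)$$
for every world $D$. Summing over $D$ shows that $Z$ is within a factor $e^{\pm\eta}$ of $\mathbf P(A)$. If $Z=0$, the sampler is never used.

*Proof of Theorem 3.4(1).* For a conjunction of events on disjoint sets of tuples, multiply the numbers and run the samplers independently. The errors $\eta$ add.

For a union $A=A_1\cup\dots\cup A_m$ we follow Karp and Luby [10]. Suppose we have $\eta$-simulators $(Z_i,\mu_i)$ with $\eta\le1$, and let $S=\sum_iZ_i$. If $S=0$, return $0$. Otherwise, one *round* picks $i$ with probability $Z_i/S$, draws $D$ from $\mu_i$, and accepts if $i$ is the least index with $D\in A_i$.

The probability that a round accepts with output $D$ is within $e^{\pm\eta}$ of $\mathbf P(D)\mathbf 1_A(D)/S$. Since $S\le e^\eta m\,\mathbf P(A)$, the acceptance probability $\alpha$ is at least $e^{-2\eta}/m$. By Chernoff's bound, $O(m\eta^{-2}\log(1/\delta))$ rounds give an estimate $\hat\alpha$ within $e^{\pm\eta}$ of $\alpha$, except with probability $\delta$. The number $\hat\alpha S$ and the sampler that repeats rounds until one accepts form a $2\eta$-simulator for $A$.

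Now expand the plan over the roots that occur in the database. The other roots see the empty instance and can be ignored. The result is a tree of products and unions, with constant depth and polynomial size. Its leaves fix a bounded number of tuples and have exact simulators. Its unions have bounded fan-in.

Build simulators from the leaves up. The error grows by a polynomial factor in total, so inverse-polynomial choices of $\eta$ and $\delta$ suffice. As long as the estimates are correct, every sampler takes polynomial expected time, because each union needs $O(1)$ expected rounds and the depth is constant. Stopping after a sufficiently large polynomial time gives an FPRAS for $\mathbf P(\Gamma)$.

Finally, $Q$ is a disjunction of polynomially many conjunctions $\kappa$ of ground literals. We get a simulator for $\kappa\wedge\Gamma$ by fixing the tuples of $\kappa$ and multiplying the resulting number by $\mathbf P(\kappa)$. One more union estimates $\mathbf P(Q\wedge\Gamma)$, and we divide the two estimates. ∎

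The number of samples depends neither on the output-tilt nor on how small the query probability is.

## 4. HARDNESS

The proof is an induction on arity. It needs a form of hardness that survives enlarging the constraint.

**Definition 4.1.** *A closed constraint $\Gamma$ is* robustly hard *if there is an $n$ with the following property: every closed constraint $\Gamma'\supseteq\Gamma$ that agrees with $\Gamma$ on instances with at most $n$ elements is hard.*

### 4.1 Ideals and Blocks

An *ideal* is a nonempty closed constraint $J$ whose members all have the same nullary part $\nu$, and which is closed under $\oplus$. Note that $\nu\in J$.

If $\Gamma$ is closed and $D\in\Gamma$, then $\{D':D'\preceq D\}$ is an ideal contained in $\Gamma$. By Zorn's lemma, $\Gamma$ is therefore the union of the maximal ideals contained in it.

**Lemma 4.2.** *If a maximal ideal $J$ of a closed constraint $\Gamma$ is robustly hard, then so is $\Gamma$.*

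*Proof.* Let $N\notin J$ have nullary part $\nu$. Some $W_N\in J$ satisfies $W_N\oplus N\notin\Gamma$. Otherwise, the instances that fold into some $W\oplus N$ with $W\in J$ would form a larger ideal in $\Gamma$.

Let $n$ be the bound for $J$. Up to isomorphism there are finitely many such $N$ with at most $n$ elements. Let $W\in J$ be the sum of $\nu$ and their $W_N$. Suppose that $\Gamma'\supseteq\Gamma$ is closed and agrees with $\Gamma$ up to $n+|\mathrm{el}(W)|$ elements. Then
$$\Gamma''=\{D: D[\emptyset]=\nu,\ W\oplus D\in\Gamma'\}$$
is closed, contains $J$, and agrees with $J$ up to $n$ elements. So $\Gamma''$ is hard.

Its probability is the probability of the nullary part $\nu$, times the probability of $\Gamma'$ after fixing $\nu$ and adding a certain copy of $W$. Hence $\Gamma'$ is hard. ∎

Fix an ideal $J$. A finite set of non-nullary ground literals is *consistent* if some member of $J$ satisfies it. A *conflict* is a minimal inconsistent set. Link two tuples if they occur in a common conflict, and call the connected components *blocks*. The *root* of a block is the set of elements that occur in all its tuples. These notions are invariant under permutations of the universe.

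**Lemma 4.3.** *A block with empty root contains two tuples with no common element.*

*Proof.* Take distinct elements $a,b$. The block contains a tuple $s$ that avoids $a$ and a tuple $t$ that avoids $b$. Let $c$ be a fresh element. The transposition $(a\,c)$ fixes $s$, and $(b\,c)$ fixes $t$, so both preserve the block. Hence so does $(a\,b)=(a\,c)(b\,c)(a\,c)$. The block is thus preserved by all transpositions, and contains a copy of each of its tuples on fresh elements. ∎

The next three subsections prove that an ideal with such a block is robustly hard.

### 4.2 Ports

Our reductions represent each vertex of a graph by a small probabilistic database, called a *port*. Because tuples are independent, we cannot directly restrict a port to two worlds of our choice. We can only favor the worlds that maximize a linear weight. This subsection shows that this is enough.

A port has some fixed tuples, some optional *core* tuples, and *slots* of one or two kinds. Each slot has private elements, and has optional tuples that each contain one of these elements. Slots of the same kind are copies of one another. A *state* of a slot is a subset of its optional tuples. For each kind and each state $\tau$ there is exactly one slot of that kind whose *target* is $\tau$.

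A *configuration* is an instance made of the fixed tuples, a subset of the optional core tuples, and a state for every slot. A slot is *on target* if its state equals its target. In each application we specify which instances are *legal*. Legality will be preserved by deleting a slot and by renaming private elements.

A legal configuration $z$ is *saturated* if the following holds: whenever $z$ remains legal after adding one more slot in state $\tau$, the slot of that kind with target $\tau$ is on target in $z$.

A real weight function on the optional tuples is *proper* if, in each slot, it is positive on the tuples of the target and negative on the others. The weight of a configuration is the total weight of its optional tuples. A legal configuration is *exposed* if it is the unique legal maximizer of some proper weight. Two exposed configurations are *adjacent* if they are the only two legal maximizers of some integer weight.

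**Lemma 4.4.**

1. *Every exposed configuration is saturated.*
2. *For every legal configuration $z$, some exposed configuration has the same core and is on target wherever $z$ is.*
3. *Any two exposed configurations are joined by a path of adjacent ones.*

*Proof.* (1) Suppose that adding a slot in state $\tau$ is legal, but the slot with target $\tau$ is off target. Replace the old slot by the new one. The result is legal and has larger weight.

(2) On the core and on the slots that are on target, use very large weights whose signs agree with $z$. Use small proper weights elsewhere, and perturb to remove ties.

(3) The proper weights form an open convex set. Three distinct 0/1 vectors are affinely independent, so the weights on which three given configurations tie form a subspace of codimension two. Choose rational exposing weights for the two configurations such that neither gives any tie, and such that the segment between them avoids these finitely many subspaces. Along the segment the maximizer is unique, except at finitely many rational points. At each of them the old and the new maximizer are the only two. Clearing denominators gives integer weights. ∎

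### 4.3 Tight Splits

Let $X,Y$ be disjoint sets of elements of an instance $D$. Let $e$ be the set of *crossing* tuples of $D$, those that meet both $X$ and $Y$. Let $\bar e$ consist of the tuples of $D$ that lie under a crossing tuple. With fresh copies $X',Y'$ of $X,Y$, the *split* of $D$ is
$$D^{X|Y}=(D\setminus e)\ \cup\ \bar e(X,Y')\ \cup\ \bar e(X',Y).$$
Here $\bar e(X,Y')$ is $\bar e$ with $Y$ renamed to $Y'$, and similarly for $\bar e(X',Y)$. Erasing the primes folds $D^{X|Y}$ into $D$.

The split is *tight* for $\Gamma$ if $D\notin\Gamma$ but $D^{X|Y}\in\Gamma$. Its *width* is $|e|$. This adapts the dissociation of an edge in [1]. We split between two sets of elements, which is what makes higher arities accessible.

**Example 4.5.** Let $\Gamma$ forbid the path $R(u,x),S(x,y),T(y,v)$. Splitting this path at $\{x\},\{y\}$ is tight. Given a bipartite graph, make one $R$-tuple for each left vertex, one $T$-tuple for each right vertex, and one $S$-tuple for each edge. Charge 1 for deleting an $S$-tuple, and charge the degree for deleting the tuple of a vertex. The cheapest worlds in $\Gamma$ delete exactly one of the three tuples along each edge. They correspond to the independent sets of the graph.

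We show that a reduction of this shape exists whenever there is a tight split.

**Proposition 4.6.** *A closed constraint $\Gamma$ that has a tight split is robustly hard.*

*Proof.* Choose a tight split $(D,X,Y)$ of minimum width, with crossing set $e$. Let $K=\mathrm{el}(D)\setminus(X\cup Y)$. The elements of $K$ will be shared by all parts of the construction. Let $l$ be the tuples of $\bar e$ that meet $X$ but not $Y$, and $r$ those that meet $Y$ but not $X$.

**The port.** The tuples of $D[K]\cup\bar e$ are fixed, and the other tuples of $D$ are the optional core tuples. So we may regard a core as an instance between $D[K]\cup\bar e$ and $D$. Two cores are special:
$$y_L=D[K\cup X]\cup\bar e,\qquad y_R=D[K\cup Y]\cup\bar e.$$
They satisfy $y_L\oplus_K y_R\cong D^{X|Y}\in\Gamma$.

A *left slot* has a private copy $Y^*$ of $Y$, fixed tuples $r(Y^*)$, and optional tuples $e(X,Y^*)$. A *right slot* has a private copy $X^*$ of $X$, fixed tuples $l(X^*)$, and optional tuples $e(X^*,Y)$.

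All cores agree on the tuples that lie under a tuple of $e$. Consequently, if a set $\tau\subseteq e$ is placed between any copy of $X$ and any copy of $Y$, the tuples under it depend only on $\tau$. This justifies the foldings below.

**Legality.** Call an instance $P$ with $P[K]=D[K]$ *small* if it has at most twice as many elements as the port. There are finitely many small instances up to isomorphism fixing $K$. Choose a maximal set of them whose $\oplus_K$-sum with $y_L\oplus_K y_R$ is in $\Gamma$, and let $W$ be that sum. Call any instance $P$ with $P[K]=D[K]$ *legal* if $W\oplus_K P\in\Gamma$. By maximality:

> $(*)$ Every small legal instance folds into $W$ by a map that fixes $K$. Hence any $\oplus_K$-sum of small legal instances is legal.

The configuration with core $y_L$ and all slot states empty folds into $y_L$, so it is legal. The same holds for $y_R$. By Lemma 4.4 there is a path $z_0,\dots,z_m$ of adjacent exposed configurations, where $z_0$ has core $y_L$ and $z_m$ has core $y_R$.

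**Choosing two configurations for each side.** For configurations $z,z'$ and $\tau\subseteq e$, let $\langle z,\tau,z'\rangle$ be $z\oplus_K z'$ with $\tau$ added between the set $X$ of $z$ and the set $Y$ of $z'$.

The instance $\langle z_i,e,z_i\rangle$ folds into $z_i$, so it is legal. The instance $\langle z_0,e,z_m\rangle$ contains an induced copy of $D$, so it is not. Choose $i<j$ with $j-i$ minimum such that $\langle z_i,e,z_j\rangle$ is illegal, and put
$$a=z_i,\qquad a'=z_{i+1},\qquad b=z_j,\qquad b'=z_{j-1}.$$
Then $\langle a,e,b'\rangle$ and $\langle a',e,b\rangle$ are legal.

By $(*)$, $\langle a,\emptyset,b\rangle$ is legal. Let $f\subseteq e$ be maximal under inclusion such that $\langle a,f,b\rangle$ is legal. Then $f\ne e$.

The configuration $a$ with one more left slot in state $f$ folds into $\langle a,f,b\rangle$, so it is legal. Since $a$ is saturated, it already has a left slot in state $f$. Likewise, $b$ has a right slot in state $f$.

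**The three kinds of edge can coexist.** Let
$$N_0=W\oplus_K\langle a,e,b'\rangle\oplus_K\langle a',e,b\rangle .$$
By $(*)$, $N_0\in\Gamma$. Obtain $N$ from $N_0$ by adding $f$ between the set $X$ of $a$ and the set $Y$ of $b$.

Split $N$ at these two sets. The crossing set is $f$. The two new copies fold into the slots of $a$ and $b$ that are in state $f$. So the split folds into $N_0$ and belongs to $\Gamma$. Its width is less than $|e|$, so it is not tight. Therefore $N\in\Gamma$.

**The reduction.** Let $\Gamma'\supseteq\Gamma$ be closed, and let it agree with $\Gamma$ on instances up to the size of $W$ plus two ports. Given a bipartite graph $G$ with edge set $E$, take a certain copy of $W$ and one port for each vertex, all sharing $K$. For each edge from a left vertex $u$ to a right vertex $v$, place $e$ between the set $X$ of $u$ and the set $Y$ of $v$. Make $f$ certain and $e\setminus f$ optional. Let $d=|e\setminus f|\ge1$.

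Let $w_L$ be an integer weight whose only legal maximizers are $a$ and $a'$. Let $\chi_L$ put weight $\pm1$ on one tuple where they differ, with $\chi_L(a)-\chi_L(a')=1$. Define $w_R,\chi_R$ in the same way for $b,b'$. Give the port of a left vertex $u$ the weight
$$(3d|E|+1)\,w_L+d\deg(u)\,\chi_L,$$
and treat right vertices symmetrically. Give every optional edge tuple weight 1.

We determine the worlds of maximum weight in $\Gamma'$. Call a world *good* if its left ports are in $\{a,a'\}$, its right ports are in $\{b,b'\}$, and every edge is one of
$$\langle a,f,b\rangle,\qquad\langle a,e,b'\rangle,\qquad\langle a',e,b\rangle.$$
Good worlds fold into $N$, so they belong to $\Gamma'$. Taking the vertices with primed configurations gives a bijection from good worlds to independent sets of $G$.

In any world of $\Gamma'$, every port and every edge is legal, since together with $W$ it forms an induced instance of bounded size. The terms other than those in $w_L,w_R$ vary by at most $3d|E|$ in total. So in a world of maximum weight every port takes one of its two chosen configurations.

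Up to a constant, the weight of such a world is the sum over edges $uv$ of
$$(\text{number of optional tuples present on }uv)+d\,[u\text{ is in }a]+d\,[v\text{ is in }b].$$
For the pair $(a,b)$, maximality of $f$ forces the state $f$, and the term is $2d$. For $(a,b')$ and $(a',b)$, the term is at most $2d$, with equality only in state $e$. For $(a',b')$ it is at most $d$. Hence the worlds of maximum weight are exactly the good ones.

Let $T$ be the number of optional tuples and let $\lambda=2^{T+k}$. Give a tuple of weight $w$ the odds $\lambda^w$. These numbers have polynomially many bits. All good worlds have the same probability, and every other world in $\Gamma'$ is less likely by a factor of at least $\lambda$. Dividing $\mathbf P(\Gamma')$ by the probability of a good world therefore gives $i(G)$ within $2^T/\lambda=2^{-k}$. ∎

### 4.4 Ideals without Tight Splits

The *star* of an element $a$ in $D$ consists of all tuples of $D$ that lie under a tuple of $D$ containing $a$. It folds into $D$ by inclusion. In the absence of tight splits, the stars decide membership.

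**Lemma 4.7.** *Let $J$ be an ideal with nullary part $\nu$ and no tight split. If $D[\emptyset]=\nu$ and all stars of $D$ are in $J$, then $D\in J$.*

*Proof.* Let $a_1,\dots,a_n$ be the elements of $D$. We perform a sequence of splits, maintaining a partition of the current elements into classes $X_1,\dots,X_n$. Initially $X_i=\{a_i\}$. For each pair $i<j$ in turn, split at $X_i,X_j$. Put the fresh copy of $X_j$ into class $i$, and the fresh copy of $X_i$ into class $j$.

After this step, no tuple meets both classes. Later steps preserve this, because the classes met by a new tuple were all met by one old crossing tuple.

Call a tuple *anchored* if it contains $a_i$ for every class $X_i$ that it meets. We claim that every tuple always lies under an anchored tuple. Initially all tuples are anchored. In a split, an anchored tuple that is not crossing remains anchored, and both copies of an anchored crossing tuple are anchored. A retained tuple that lay under an anchored crossing tuple misses one of the two classes, so it lies under one of the two copies. A new tuple is a copy of a tuple under a crossing tuple, hence under an anchored crossing tuple, and it lies under the corresponding copy. This proves the claim.

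The final instance $D'$ is the $\oplus$-sum of the instances $D'[X_i]$. Every non-nullary tuple of $D'[X_i]$ lies under a tuple containing $a_i$. The composed folding of $D'$ into $D$ fixes $a_i$, so it folds $D'[X_i]$ into the star of $a_i$. Thus $D'\in J$. No split is tight, so undoing the splits one at a time gives $D\in J$. ∎

**Proposition 4.8.** *An ideal $J$ that has no tight split and has a block with empty root is robustly hard.*

*Proof.* By Lemma 4.3, a chain of conflicts joins two tuples $s,t$ with disjoint element sets $X=\mathrm{el}(s)$ and $Y=\mathrm{el}(t)$. Let $\Omega$ be the finite set of elements in this chain. Let $I$ be the set of tuples over $\Omega$ that are neither over $X$ nor over $Y$. All instances in this proof have nullary part $\nu$, and *legal* means belonging to $J$.

**The ports.** The optional core tuples of a *left port* are all non-nullary tuples over $X$. A slot is a private copy of $\Omega\setminus X$. Its optional tuples are the copies of all tuples over $\Omega$ that are not over $X$. A *right port* is defined in the same way from $Y$.

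Given a simple bipartite graph, take a left or right port for each vertex. For each edge take a copy of $\Omega$, and identify its sets $X,Y$ with those of the two endpoints. The edge receives a state $\tau\subseteq I$. Distinct edges have distinct copies of the tuples in $I$.

Let $z,z'$ be exposed left and right configurations, with cores $\xi,\xi'$. Say that $\tau$ *fits* $(z,z')$ if the slot with target $\tau\cup\xi'$ is on target in $z$, and the slot with target $\tau\cup\xi$ is on target in $z'$. We claim:

> $(**)$ If all ports are in exposed configurations, the whole instance is in $J$ exactly when every edge state fits.

If the instance is in $J$, then a port together with one incident copy of $\Omega$ is an induced instance. It is that port's configuration with one more slot. Saturation, applied at both ends, shows that the edge state fits.

Conversely, suppose all edge states fit. The instance induced by a port and all its incident copies of $\Omega$ folds into the port's configuration, by sending each copy to the matching slot. Every star of the whole instance is a star of one of these induced instances. Lemma 4.7 now proves $(**)$.

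**A nonsingular edge.** Introduce a variable $x_u$ for each tuple $u\in I$, and define
$$q_{z,z'}=\sum_{\tau\text{ fits }(z,z')}\ \prod_{u\in\tau}x_u .$$
This polynomial is multilinear. Its constant term is 1, because $z\oplus z'\in J$.

We claim that there are adjacent left configurations $z_0,z_1$ and adjacent right configurations $z_0',z_1'$ such that
$$q_{z_0,z_0'}\,q_{z_1,z_1'}\ne q_{z_0,z_1'}\,q_{z_1,z_0'}.\tag{1}$$

Suppose not. All entries of the matrix $(q_{z,z'})$ are nonzero, and adjacency connects its rows and its columns by Lemma 4.4(3). So the matrix has rank one. By unique factorization, $q_{z,z'}=g_z\,h_{z'}$ for some polynomials $g_z,h_{z'}$. Every such product is multilinear, so no variable occurs both in some $g_z$ and in some $h_{z'}$.

Hence $I$ has a partition $I_L\cup I_R$ such that the states fitting $(z,z')$ form a product $A_z\times B_{z'}$. Here $A_z$ is a family of subsets of $I_L$, and $B_{z'}$ is a family of subsets of $I_R$.

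Now take any member of $J$ over $\Omega$, with parts $\xi$ over $X$, $\tau\subseteq I$, and $\xi'$ over $Y$. It gives a legal left configuration with core $\xi$, in which the slot with target $\tau\cup\xi'$ is on target and the other slots are empty. By Lemma 4.4(2) and its counterpart on the right, $\tau$ fits some exposed pair with cores $\xi,\xi'$. Conversely, by $(**)$, every fitting state gives a member of $J$ over $\Omega$. So the members of $J$ over $\Omega$ form the product
$$\Big(\bigcup_z\{\xi_z\}\times A_z\Big)\times\Big(\bigcup_{z'}B_{z'}\times\{\xi_{z'}\}\Big),$$
where $\xi_z$ denotes the core of $z$.

A minimal inconsistent set of literals over $\Omega$ must then lie within one factor. But $s$ belongs to the first factor and $t$ to the second, and a chain of conflicts over $\Omega$ joins them. This contradiction proves (1).

Choose positive rational values of the $x_u$ at which (1) holds, and let $M_{ij}=q_{z_i,z'_j}(x)$. The matrix $M$ is positive and nonsingular. After exchanging $z_0'$ and $z_1'$ if necessary, $\det M<0$.

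**The reduction.** What remains is a two-spin system with local fields, a familiar source of #BIS-hardness [6]. We give a direct reduction. The matrix $F=MM^{\mathsf T}M$ is positive and has negative determinant, so
$$\beta=\frac{F_{00}F_{11}}{F_{01}F_{10}}<1 .$$
Given a bipartite graph $G=(V,E)$, replace each edge by $m$ internally disjoint paths of length three. The resulting graph $G'$ is simple and bipartite.

Assign spins in $\{0,1\}$ to the vertices of $G'$, and let each edge contribute the corresponding entry of $M$. Let an original left vertex $u$ with spin 1 contribute the further factor $(F_{00}/F_{10})^{m\deg_G u}$. Let an original right vertex $v$ with spin 1 contribute $(F_{00}/F_{01})^{m\deg_G v}$. Summing over all spins gives
$$Z=F_{00}^{\,m|E|}\sum_{U\subseteq V}\beta^{\,m\cdot|\{uv\in E\,:\,u,v\in U\}|}.$$
For a suitable $m=O(|V|+k)$, the last sum is within $2^{-k-1}$ of $i(G)$.

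To realize $Z$, build the ports and edges on $G'$, and give edge tuples the odds $x_u$. Give port tuples the odds $\lambda^w$, where $w$ is the integer weight that selects $z_0,z_1$ or $z_0',z_1'$. To realize a vertex factor, multiply the odds of one tuple on which the two configurations differ by that factor or by its inverse.

Let $\Gamma'\supseteq J$ be closed, and let it agree with $J$ on instances up to the size of a port plus $|\Omega|$. In a world of $\Gamma'$ all ports are legal. Also $(**)$ holds for $\Gamma'$, since its forward direction used only induced instances of that size.

So the worlds of $\Gamma'$ in which all ports take their selected configurations contribute exactly $Z$, up to a known factor. Every other world of $\Gamma'$ has a smaller power of $\lambda$. The number of worlds and their remaining factors are at most exponential in a polynomial. Hence a value of $\lambda$ with polynomially many bits makes their normalized contribution at most $2^{-k-1}$. Thus $\Gamma'$ is hard. ∎

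### 4.5 Summary

*Proof of Theorem 3.4(2).* We show by induction on the maximum arity that every closed constraint has a plan or is robustly hard. If all symbols are nullary, every constraint has a plan.

Otherwise, consider a maximal ideal $J$ of $\Gamma$, with nullary part $\nu$. If some block of $J$ has empty root, then $J$ is robustly hard by Proposition 4.6 or Proposition 4.8.

Suppose instead that all blocks have nonempty roots. Assign to each non-nullary tuple the root of its block. This commutes with permutations of the universe, so it defines a rooting $\rho$. Write $D^K$ for the tuples of $D$ with root $K$. We claim that, when $D[\emptyset]=\nu$,
$$D\in J\iff \nu\cup D^K\in J\text{ for all }K.\tag{2}$$

Indeed, an instance over a finite set $A$ with nullary part $\nu$ is in $J$ exactly when the literals over $A$ that it satisfies include no conflict. All tuples of a conflict have the same root. On tuples with root $K$, the instance $\nu\cup D^K$ agrees with $D$. On all other tuples it agrees with $\nu\in J$. This proves (2).

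For a $\sigma_j$-instance $B$, let $\hat B$ be the $\sigma$-instance obtained by inserting $j$ fresh elements, the same for all tuples, at the root positions. Define
$$J_j=\{B:\nu\cup\hat B\in J\}.$$
A folding of $B'$ into $B$ extends, by the identity on the root, to a folding of $\nu\cup\hat B'$ into $\nu\cup\hat B$. So $J_j$ is closed. It contains the empty instance, is invariant under reordering the root, and has smaller maximum arity.

If every $J_j$ has a plan, then (2) gives a product plan for $J$. Otherwise some $J_j$ is robustly hard by induction, say with bound $n$. Let $\Gamma'\supseteq J$ be closed and agree with $J$ up to $n+j$ elements. Then $\{B:\nu\cup\hat B\in\Gamma'\}$ is closed, contains $J_j$, and agrees with it up to $n$ elements. It is therefore hard. Its probability is a special case of $\mathbf P(\Gamma')$, so $J$ is robustly hard.

Thus every maximal ideal has a plan or is robustly hard. If one is robustly hard, so is $\Gamma$, by Lemma 4.2. If all have plans, then there are only finitely many of them, by Lemma 3.3, and their union $\Gamma$ has a plan. This completes the induction.

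The claim about marginals follows by self-reduction [9]. The databases of Definition 2.3 have $\mathbf P(\Gamma)>0$. Let such a database have $T$ uncertain tuples. Estimate their conditional marginals in turn, within $\varepsilon/(20T)$, taking medians to make failure unlikely. After each estimate, fix the tuple to a value whose estimated probability is at least $1/2$. This produces a world $D\in\Gamma$, and the product of the estimates approximates $\mathbf P(D\mid\Gamma)$. Then $\mathbf P(\Gamma)=\mathbf P(D)/\mathbf P(D\mid\Gamma)$ is obtained with relative error at most $\varepsilon$. ∎

## 5. CONSEQUENCES

### 5.1 Constraints That Are Ideals

When $\Gamma$ is itself an ideal, one block with empty root proves that it is hard.

**Example 5.1.** The translated Smokers rule is
$$R(x,y)\wedge\mathrm{Smokes}(x)\wedge\mathrm{Friends}(x,y)\Rightarrow\mathrm{Smokes}(y).$$
Its models form an ideal. For $a\ne b$, the four literals of a violation at $(a,b)$ form a conflict. This conflict links $\mathrm{Smokes}(a)$ with $\mathrm{Smokes}(b)$, so the constraint is hard. Unless #BIS has an FPRAS, no choice of sampled relations or proposal distribution yields an FPRAS for it on all probabilistic databases.

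### 5.2 Homomorphism-Closed Queries

**Corollary 5.2.** *Let $Q$ be a homomorphism-closed query over a finite vocabulary of any arity. If $Q$ is not equivalent to a UCQ, then computing $\mathbf P(Q)$ is #P-hard and approximating $\mathbf P(\neg Q)$ is #BIS-hard. Consequently, for every homomorphism-closed query, computing $\mathbf P(Q)$ is in polynomial time or is #P-hard.*

*Proof.* Suppose that $\neg Q$ has a plan. By Lemma 3.3 it is defined by a universal sentence, say with $v$ variables. So every instance satisfying $Q$ has an induced instance with at most $v$ elements that satisfies $Q$. By closure under homomorphisms, $Q$ is the union of the conjunctive queries that describe these finitely many small instances.

Hence, if $Q$ is not a UCQ, then $\neg Q$ has no plan and is hard. The remaining case is the theorem of Dalvi and Suciu [4]: the probability of each UCQ is computable in polynomial time or is #P-hard. ∎

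Amarilli and Ceylan [1] proved the statements about exact evaluation in arity two. The corollary covers, for example, every unbounded Datalog query without constants or inequalities, in any arity.

## 6. CONCLUSION

For constraints closed under unfolding, independent products and sampled unions give an FPRAS whenever one exists, unless #BIS has an FPRAS. Such plans handle some constraints whose exact probability is #P-hard, and they support every existential query with relative error.

The result has limits. It does not cover keys, or transitivity imposed as a hard constraint on a stored relation, since these are not closed under unfolding. The reductions choose the probabilities of all relations, and some are exponentially close to 0 or 1. In particular, they do not prove hardness for a Markov Logic Network whose auxiliary relations must carry one fixed weight. Finally, we do not determine which hard constraints are equivalent to #BIS and which are NP-hard to approximate.
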